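# Farey neighbors and the diameter of the set covering polyhedron of circulant clutters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the graph of the (fractional) set covering polyhedron $P(\mathscr C_n^k)$ of a circulant clutter, for $n\ge5$ and $2\le k<n$. Its vertices were described arithmetically by Argiroffo and Bianchi and by Aguilera. We characterize adjacency, and show that the coordinate sums of adjacent vertices are either equal or Farey neighbors. We then give a formula for the diameter, in terms of the negative continued fraction of $n/k$, whose error is bounded by an absolute constant. It follows that the mean of the diameter over $k$ is asymptotic to $\frac{3}{\pi^2}\log^2n$, whereas for most $k$ relatively prime to $n$ the diameter is asymptotic to $\frac{6}{\pi^2}\log n\log\log n$.

*Keywords:* circulant clutter, set covering polyhedron, diameter, Farey graph, continued fraction.

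## 1 Background and results

Let $n\ge5$ and $2\le k\le n-1$. The circulant clutter $\mathscr C_n^k$ consists of the sets of $k$ cyclically consecutive elements of $\mathbb Z_n$, which we call *windows*. Its set covering polyhedron is

$$P=P(\mathscr C_n^k)=\{x\in\mathbb R^n:\ x\ge \mathbf 0,\ \ x_i+\dots+x_{i+k-1}\ge1\ \text{ for all } i\in\mathbb Z_n\}.$$

The 0-1 vertices of $P$ are the incidence vectors of the minimal *covers*, a cover being a set that meets every window. We write $d(x,y)$ for the distance in the graph of vertices and bounded edges of $P$, and $\operatorname{diam}P$ for the diameter of this graph. All constants implied by $O(\cdot)$ are absolute, and we do not try to make them small.

Cornuéjols and Novick [10] determined the ideal and the minimally non ideal circulant clutters. Argiroffo and Bianchi [4] related every vertex of $P$ to a circulant minor, and Aguilera [1] found the arithmetic conditions under which such a vertex exists. We use their results in the following form, obtained by putting $p=n-m$ and $q=k'$ in [1].

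**Theorem 1.1 (theorem 1.9 and corollary 1.11 in [1])** *Every vertex of $P$ has $p$ coordinates equal to $1/q$ and the others equal to zero, for some relatively prime positive integers $p,q$. Such a pair $v=(p,q)$ occurs if and only if*

$$b(v):=kp-nq\ge0\qquad\text{and}\qquad L(v):=(k+1)p-nq\le n. \tag{1}$$

We call $v$ the *type* of the vertex $x$. We identify it with the fraction $p/q=\mathbf 1\cdot x$ when comparing types, but types are always added as vectors.

Here we ask which arithmetic relation holds along an *edge* of $P$, and how far it determines distances. The closest earlier work is that of Aguilera, Katz and Tolomei [2], who characterized adjacency in the integer hull of the covering polyhedron of a row circular matrix. That graph differs from ours even on the 0-1 vertices: the covers $\{0,2,4\}$ and $\{0,1,3\}$ of $\mathscr C_5^2$ are adjacent in the integer hull but not in $P$. We know of no earlier determination of the edges or the diameter of $P$ for general $n$ and $k$.

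Let $H$ be the directed graph on $\mathbb Z_n$ with a *long* arc $(i,i+k)$ and a *short* arc $(i,i-1)$ for each $i$; these are distinct parallel arcs if $k=n-1$. Graphs of this kind go back to Bartholdi, Orlin and Ratliff [5], and Bianchi, Nasini, Tolomei and Torres [7,8] related their cycles to facets of the integer hull and to circulant minors. A closed walk with $p$ long and $b$ short arcs has *winding number* $(kp-b)/n$. By a *cycle* we mean a simple directed cycle.

Two fractions $p/q$ and $p'/q'$ are *Farey neighbors* if $|pq'-p'q|=1$. Let $F$ be the graph on the types in which Farey neighbors are joined.

**Theorem 1.2** *The vertices $x$ of $P$ correspond bijectively to the cycles $D_x$ of $H$ with positive winding number, the support of $x$ being the set of tails of the long arcs of $D_x$. Moreover:*

*(a) Distinct vertices $x,y$ are adjacent if and only if $D_x\cap D_y$ is empty or a single path (possibly one node).*

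*(b) The types of adjacent vertices are equal or Farey neighbors.*

*(c) Every edge of $F$ comes from an edge of $P$.*

Hence distances in $F$ are lower bounds for distances in $P$. To describe $F$, consider the negative continued fraction

$$\frac nk=c_{r+1}-\cfrac1{c_r-\cfrac1{\ddots-\cfrac1{c_1}}},\qquad c_i\ge2 .$$

For $0\le i\le r$, let $v_i$ be the reduced fraction obtained by dropping $c_1,\dots,c_i$. Thus $v_0=n/k$ and $v_r=\lceil n/k\rceil$. Continue with the successive integers $v_{r+1},\dots,v_s$, ending at $v_s=\lfloor 2n/(k+1)\rfloor$ (possibly $s=r$). We call $v_0<\dots<v_s$ the *spine*. Its members are types (lemma 3.1), and $n\ge5$ ensures $s\ge1$.

For two natural targets the lower bound is exact:

**Theorem 1.3** *Let $x$ be a vertex of type $v$. The distance from $x$ to the nearest vertex minimizing $\mathbf 1\cdot x$ equals the distance in $F$ from $v$ to $v_0$. The distance from $x$ to the nearest 0-1 vertex equals the distance in $F$ from $v$ to the set of integer types.*

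*In particular, if $\gcd(n,k)=1$, the nearest 0-1 vertex to $\frac1k\mathbf 1$ is at distance exactly $r$.*

In general it is not exact, since two 0-1 vertices of the same type may be far apart. In fact, such a pair gives the lower bound in the next result.

**Theorem 1.4** *The largest distance between two 0-1 vertices of $P$ is $\dfrac n{k+1}+O(1)$.*

Our main result says that this is the only correction needed for the diameter. Let $\theta=1+\sqrt2$, and define

$$h_i=\log_\theta\frac{n}{\max\{L(v_i),L(v_{i+1})\}}\quad(0\le i<s),\qquad \Phi=\max_{0\le i\le j<s}\,(h_i+j-i+h_j).$$

**Theorem 1.5** *For all $n\ge5$ and $2\le k\le n-1$, we have $\operatorname{diam}F=\Phi+O(1)$ and*

$$\operatorname{diam}P(\mathscr C_n^k)=\max\Big\{\frac n{k+1},\ \Phi\Big\}+O(1).$$

The formula is very sensitive to the arithmetic of $n$ and $k$, and its logarithmic terms are needed:

**Corollary 1.6**

*(i) $\operatorname{diam}P(\mathscr C_n^k)=\max\big\{\frac n{k+1},\ r+\frac{(k-1)n}{k(k+1)}\big\}+O(\log k)$.*

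*(ii) If $n\ge3k^3$, the diameter is $n/(k+1)+O(1)$.*

*(iii) The diameter is $O(1)$ if $n=2k-1$ or $n=2k$, and $k+O(1)$ if $n=2k+1$.*

*(iv) If $n=k^2-1$, the diameter is $k+\log_\theta k+O(1)$.*

Finally, known results on partial quotients [3,13] give the mean and the typical diameter, which have different orders of magnitude.

**Corollary 1.7**

*(i) As $n\to\infty$, the mean of $\operatorname{diam}P(\mathscr C_n^k)$ over $2\le k<n$ is asymptotic to $\frac3{\pi^2}\log^2n$.*

*(ii) For every $\varepsilon>0$ there is $C$ such that, for every $n\ge5$,*

$$\Big|\operatorname{diam}P(\mathscr C_n^k)-\frac6{\pi^2}\log n\log\log n\Big|\le C\log n$$

*for all but at most $\varepsilon\varphi(n)$ of the values $2\le k<n$ relatively prime to $n$. Here $\varphi$ is Euler's function.*

Theorems 1.2 to 1.5 are proved in sections 2 to 5, respectively. From now on, $\mu=n/(k+1)$.

## 2 Cycles and edges

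**Proof of theorem 1.2.** Given $(x,t)\in\mathbb R^{n+1}$, put the flow $x_i$ on the long arc leaving $i$, and the flow

$$\sigma_i=x_{i-k}+\dots+x_{i-1}-t \tag{2}$$

on the short arc leaving $i$. Conservation at node $i$ reads $\sigma_{i+1}-\sigma_i=x_i-x_{i-k}$. So we have a linear isomorphism from $\mathbb R^{n+1}$ onto the circulations of $H$, under which $P$ is the section $t=1$ of the cone $K$ of non negative circulations.

The extreme rays of $K$ are spanned by the cycles. Summing (2) shows that the value of $t$ on a cycle is its winding number. This gives the bijection. If $x$ has type $v=(p,q)$, then $D_x$ has winding number $q$, with $p$ long arcs and $b(v)$ short arcs.

(a) The smallest face of $K$ containing $D_x$ and $D_y$ consists of the non negative circulations on $D_x\cup D_y$. Its dimension is the cyclomatic number of that graph, and $x,y$ are adjacent exactly when this number is $2$. It is $2$ if the cycles are disjoint. Otherwise $D_x\cap D_y$ consists of $\kappa\ge1$ disjoint paths, and the number is $\kappa+1$.

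(b) Let $D,D'$ be cycles with $p,p'$ long arcs, winding numbers $q,q'$, and incidence vectors $(\chi,\sigma)$, $(\chi',\sigma')$ on the long and short arcs. Substituting (2) and cancelling the double sums gives

$$pq'-p'q=\sum_i\chi'_{i-k}\,\sigma_{i+1}-\sum_i\chi_i\,\sigma'_i. \tag{3}$$

(This is a discrete form of the intersection number of two curves on a torus.) The first sum counts the nodes entered by a long arc of $D'$ and a short arc of $D$. Each is the first node of a component of $D\cap D'$. The second counts the nodes left by a long arc of $D$ and a short arc of $D'$. Each is the last node of a component. For adjacent vertices both sums are therefore $0$ or $1$, which proves (b).

Part (c) is proved after the next lemma. ∎

Let $v=(p,q)$ be a type. If $q\ge2$, let $v^+=(p',q')$ be the unique integer pair with

$$p'q-pq'=1,\qquad 0<q'<q.$$

If $b(v)>0$, let $v^-=(p',q')$ be the unique integer pair with

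$$pq'-p'q=1,\qquad 0\le b(v^-)<b(v).$$

**Lemma 2.1** *Every vertex of type $v$ has a neighbor of type $v^+$ if $q\ge2$, and a neighbor of type $v^-$ if $b(v)>0$.*

**Proof.** Let $D$ be the cycle of the vertex. From the tail of a long arc of $D$, follow short arcs until the first return to $D$, and close up along $D$. The resulting cycle $D'$ meets $D$ in one path, and its long arcs form a proper subset of those of $D$. Hence $p'<p$, and (3) gives $pq'=p'q-1$. As $p>q\ge2$, we get $0<q'<q$.

For the second claim, start at the tail of a short arc of $D$ and follow long arcs instead. Now the short arcs of $D'$ form a proper subset of those of $D$, and (3) gives $pq'=p'q+1$. In particular $q'>0$.

In both cases theorem 1.2(a) applies. ∎

To prove theorem 1.2(c), let $u<w$ be adjacent in $F$. If $w$ has the smaller denominator, then $w=u^+$. Otherwise $b(u)<b(w)$, and $u=w^-$.

We will also use a crude estimate for vertices that differ in few coordinates.

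**Lemma 2.2** *If the supports of the vertices $x,y$ differ in $m$ elements, then $d(x,y)\le2^{m+1}$.*

**Proof.** We may assume that $x\neq y$ and that $D_x\cap D_y$ has $\kappa\ge1$ components. The last node of each belongs to exactly one of the supports, so $\kappa\le m$. The binary cycle space of $D_x\cup D_y$ has $2^{\kappa+1}$ elements. This bounds the number of vertices of the smallest face containing $x$ and $y$, and the graph of that face is connected. ∎

## 3 The graph of types

Write $v_i=(p_i,q_i)$ and $b_i=b(v_i)$. We use the following standard properties of negative continued fractions [12]. Consecutive $v_i$ are Farey neighbors, both $p_i$ and $q_i$ decrease strictly for $0\le i\le r$, and

$$v_{i-1}+v_{i+1}=c_iv_i\qquad(0<i<r). \tag{4}$$

**Lemma 3.1** *The $v_i$ are types, every type lies in $[v_0,v_s]$, and $0=b_0<b_1<\dots<b_s$. Moreover, $v_i^+=v_{i+1}$ for $i<r$, and $v_i^-=v_{i-1}$ for $i>0$. Two members of the spine are adjacent in $F$ only if they are consecutive.*

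**Proof.** By (1), $v_0$ is the smallest type and $v_r,\dots,v_s$ are the integer types. Since the denominators decrease, $v_i^+=v_{i+1}$ for $i<r$, and these are types by lemma 2.1. Iterating $v\mapsto v^+$ takes any fractional type to a larger integer type, so $v_s$ is the largest type.

We have $b_0=0<b_1$. By (4) the differences $b_{i+1}-b_i$ do not decrease for $i<r$, and for $i\geq r$ they equal $k$. So the $b_i$ increase, and $v_i^-=v_{i-1}$.

Finally, let $v_i<v_j$ be adjacent. Either both are integers, or $q_j<q_i$ and $v_j=v_i^+$. In both cases $j=i+1$. ∎

Call $[v_i,v_{i+1}]$ the $i$-th *sector*. We recall the Stern–Brocot construction (see [11]). Each reduced fraction $v$ in the interior of a sector is uniquely a sum $u+w$ of Farey neighbors $u<w$ of that sector, its *parents*. Every other Farey neighbor of $v$ lies in the same sector and has $v$ as a parent.

If $v$ is a type, so are its parents, by (1). Comparing denominators and values of $b$ shows that they are $v^-$ and $v^+$. So lemmas 2.1 and 3.1 give:

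**Lemma 3.2** *Each of the following steps in $F$ can be followed along an edge of $P$, starting from any vertex of the initial type: from a type outside the spine to either parent; from $v_i$ to $v_{i-1}$ if $i>0$; and from $v_i$ to $v_{i+1}$ if $i<r$.*

The next two lemmas adapt familiar facts on shortest paths in the Farey graph (cf. [6]).

**Lemma 3.3** *A shortest path in $F$ consists of steps from child to parent, then steps along the spine, then steps from parent to child. Any of the three parts may be empty.*

**Proof.** Every edge of $F$ lies on the spine or joins a child to a parent. The two parents of a type are adjacent. Hence, in a shortest path, a step from parent to child can only be followed by another such step. Since members of the spine have no parents, the claim follows. ∎

**Proof of theorem 1.3.** Theorem 1.2(b) gives the lower bounds. By lemma 3.3, a shortest path in $F$ to $v_0$, or to the set $\{v_r,\dots,v_s\}$, uses only the steps of lemma 3.2. ∎

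Let $\rho(v)$ be the distance in $F$ from $v$ to the spine. By lemma 3.3, $\rho(v)=1+\min\{\rho(v^-),\rho(v^+)\}$ for $v$ outside the spine.

**Lemma 3.4** *Every type $v$ in the $i$-th sector has $\rho(v)\le h_i+2$. Moreover, $\Phi-4\le\operatorname{diam}F\le\Phi+5$.*

**Proof.** Let $\Lambda=\max\{L(v_i),L(v_{i+1})\}$. The Pell numbers $a_0=0$, $a_1=1$, $a_t=2a_{t-1}+a_{t-2}$ satisfy $\theta^{t-2}\le a_t\le\theta^{t-1}$ for $t\ge1$.

We claim that $\rho(v)\ge t$ implies $L(v)\ge a_t\Lambda$. This is clear for $t\le1$. If $t\ge2$, the parents of $v$ are adjacent and outside the spine, so one of them, $u$, is a parent of the other, $u+u'$. Then $v=2u+u'$ with $\rho(u)\ge t-1$ and $\rho(u')\ge t-2$, and the claim follows by induction. Since $L(v)\le n$, we get $\rho(v)\le h_i+2$. Hence $\operatorname{diam}F\le\Phi+5$.

Conversely, let $w_0$ be either end of the sector, $w_1=v_i+v_{i+1}$, and $w_t=2w_{t-1}+w_{t-2}$. For $t\geq2$ the parents of $w_t$ are $w_{t-1}$ and $w_{t-1}+w_{t-2}$. We have $L(w_t)\le a_{t+1}\Lambda\le\theta^t\Lambda$. So for $t\le h_i$ the fraction $w_t$ is a type, and $\rho(w_t)=t$ by induction.

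If $i<j$, a shortest path between the $i$-th and $j$-th sectors meets the spine and makes at least $j-i-1$ steps along it, by lemma 3.3. Thus $\operatorname{diam}F\ge\lfloor h_i\rfloor+j-i-1+\lfloor h_j\rfloor$.

If $i=j$, we may assume $t=\lfloor h_i\rfloor\ge2$. The two choices of $w_0$ give types $w_t$ on opposite sides of $w_1$. Their only common ancestors are $v_i$, $w_1$ and $v_{i+1}$, so their distance is at least $2t-2$. ∎

## 4 Distances between 0-1 vertices

If $x$ is a 0-1 vertex, $D_x$ goes from each element of the support along a long arc, and then back along short arcs to the next element of the support. Indeed, this closed walk has the right long arcs and winding number $1$, so it defines the same circulation.

**Proposition 4.1** *There are 0-1 vertices $x,y$ of the same type with $d(x,y)\ge\mu-O(1)$.*

**Proof.** A *coil* is a path made of $\alpha$ short arcs, a long arc $(i,i+k)$, and $k-1-\alpha$ short arcs, where $0\le\alpha<k$. It visits

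$$i+\alpha,\ \dots,\ i,\ i+k,\ \dots,\ i+\alpha+1 .$$

One more short arc, at either end, would close it into a cycle of winding number $0$. So in the cycle of a vertex, every coil is preceded and followed by long arcs. Consequently each long arc lies in at most one coil of that cycle, and each short arc in at most two.

Let $D,D'$ be the cycles of adjacent vertices, not necessarily 0-1, and let $Q$ be a coil of $D$ not contained in $D'$. Some long arc of $D'$ has its tail $z$ in the window $\{i+\alpha-k+1,\dots,i+\alpha\}$.

- If $z>i$, then $D$ leaves $z$ by a short arc of $Q$.
- If $z<i$, then $D$ enters $z+k$ by a short arc of $Q$.
- If $z=i$, the long arc of $Q$ is common to both cycles, but some short arc of $Q$ is not.

In each case $D\cap D'$ is non empty, hence a path, and $Q$ contains the short arc leaving its last node or the short arc entering its first node. The same holds with $D$ and $D'$ exchanged. Each of these two arcs belongs to only one of the cycles. Therefore, *along an edge of $P$ at most four coils appear or disappear in total.*

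Now consider the cover $\{z:0\le z<n,\ z\equiv0\text{ or }1 \pmod{k+1}\}$, and let $x$ be a minimal cover inside it. For all but $O(1)$ of its elements, the preceding and following elements are $k+1$ apart, so these elements belong to $x$. Thus $D_x$ has $2\mu+O(1)$ coils. With $O(1)$ exceptions, $(i\bmod(k+1),\alpha)$ is $(0,0)$ or $(1,k-1)$.

Let $y$ be $x$ rotated by one place. Its corresponding pairs are $(1,0)$ and $(2,k-1)$. The two sets of coils therefore differ in $4\mu-O(1)$ elements. ∎

For the upper bound, lift a closed walk of winding number $1$ to a periodic walk on $\mathbb Z$ with steps $+k$ and $-1$. The closed walk is a cycle if and only if its lift repeats no node. Short arcs are called *successive* if they are consecutive among the short arcs of the lift.

**Lemma 4.2** *A closed walk of winding number $1$ is a cycle if and only if there are at least two long arcs between the first and the last of any $k$ successive short arcs. In that case, if $\xi_j$ are the tails of the successive short arcs, then:*

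*(a) $\xi_{j+1}-\xi_j+1$ is a non negative multiple of $k$, and $\xi_{j+k-1}\ge\xi_j+k+1$.*

*(b) Every subwalk of the lift has total displacement greater than $-k$.*

*(c) If the cycle has at least $k$ short arcs, replacing the part from $\xi_j$ to $\xi_{j+k-1}-1$ by long arcs gives an adjacent 0-1 vertex.*

**Proof.** If $k$ successive short arcs enclose exactly one long arc, together they form a closed subwalk. If they enclose none, the last $k$ arcs of that run of short arcs and the next long arc do so. Conversely, under the stated condition, a subwalk with $t$ short arcs has at least $2\lfloor t/k\rfloor$ long arcs. This excludes closed subwalks and proves (b). Part (a) is immediate.

For (c), the nodes of the lift congruent to $\xi_j$ modulo $k$ form the runs of long arcs from $\xi_{j+mk-1}-1$ to $\xi_{j+mk}$, for $m\in\mathbb Z$ (a run may be a single node). By (a), these runs are disjoint and occur in increasing order. The new arcs join one run to the next. So we obtain a cycle of winding number $1$ that meets the old one in a single path. ∎

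We call the operation in (c) a *deletion*. It removes $k$ successive terms from $(\xi_j)$.

**Proposition 4.3** *Any two 0-1 vertices $x,y$ satisfy*

$$d(x,y)\le\frac{k-1}k\,\mu+\frac{\mathbf 1\cdot y-n/k}{k-1}+O(1). \tag{5}$$

*If both have type $v_r$, then $d(x,y)=O(1)$.*

**Proof.** If $n\le4k+2$, each support has at most $2\mu<8$ elements and lemma 2.2 applies. Assume $n>4k+2$.

*Step 1: a common stretch.* Replace the part of the support of $x$ in $[-3k-2,k]$ by

$$\{-3k-2,\ -2k-2,\ -2k-1,\ -k-1,\ -k,\ 0,\ k\}.$$

The result is a cover; pass to a minimal cover inside it. Each of the five middle elements is alone in some window, so it remains. The same is true of every element of $x$ at distance at least $k$ from the interval.

A minimal cover has at most two elements in any $k+1$ consecutive positions, so only $O(1)$ coordinates have changed. Do the same to $y$. By lemma 2.2, at a cost of $O(1)$ edges, both cycles now contain the path

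$$-2k-2\to-k-2\dashrightarrow-2k-1\to-k-1\to-1\dashrightarrow-k\to0\to k,$$

where $\dashrightarrow$ stands for $k-1$ short arcs. Let $b$ and $b'$ be the numbers of short arcs of the new $x$ and $y$. They differ from the original numbers by $O(k)$.

Regard both cycles as walks from $0$ to $n$. Their first and last arcs are long, so by lemma 4.2(b) all their inner nodes lie strictly between $0$ and $n$. Let $\xi_1,\dots,\xi_b$ and $\eta_1,\dots,\eta_{b'}$ be the tails of their short arcs. Then $\xi_j\equiv\eta_j\equiv1-j$ and $b\equiv b'\pmod k$, and the last $k$ terms of the two sequences agree.

*Step 2: intermediate vertices.* A *state* is a pair $(\beta,\gamma)$ with $0\le\beta\le b'$, $0\le\gamma<b$ and $\beta\equiv\gamma\pmod k$, such that $\beta=0$ or $\xi_{\gamma+1}\ge\eta_\beta+k$. It defines the walk from $0$ to $n$ whose short arcs have tails

$$\eta_1,\dots,\eta_\beta,\ \xi_{\gamma+1},\dots,\xi_b .$$

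If $\beta>0$, then $\xi_{\gamma+1}-\eta_\beta+1$ is a multiple of $k$ greater than $k$, so at least two long arcs separate the two blocks. There are also at least two long arcs between the last short arc and the first of the next period. By lemma 4.2, each state gives a 0-1 vertex. The state $(0,0)$ gives $x$.

*Step 3: the path.* Start at $(0,0)$. While $\gamma<b-k$, test the condition

$$\beta+k-1\le b'\qquad\text{and}\qquad\xi_{\gamma+1}\ge\eta_{\beta+k-1}+2k. \tag{6}$$

If it fails, move to $(\beta,\gamma+k)$, which is a deletion. If it holds, move to $(\beta+k-1,\gamma+k-1)$; call this an *exchange*. In both cases the new pair is a state, by lemma 4.2(a).

We check that an exchange is an edge of $P$. By (6) and lemma 4.2(b), the old and new walks agree up to $z_0=\eta_{\beta+1}$, leave it by different arcs, and agree again from $z_1=\xi_{\gamma+k-1}-1$ on. Here $z_1\equiv z_0+1\pmod k$. Strictly between these nodes the following holds, with congruences modulo $k$.

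- No node of the old walk is congruent to $z_1$. Those not congruent to $z_0$ come after $\xi_{\gamma+1}$, so they exceed $\xi_{\gamma+1}-k$.
- No node of the new walk is congruent to $z_0$. Those not congruent to $z_1$ come no later than $\eta_{\beta+k-1}$, so they are less than $\eta_{\beta+k-1}+k$.

By (6), these two portions have no common inner node. Thus the cycles meet in a single path.

The process stops at a state with $b-k\le\gamma<b$. Put $\gamma'=\gamma+b'-b\geq0$. Its tails are then $\eta_1,\dots,\eta_\beta,\eta_{\gamma'+1},\dots,\eta_{b'}$. We have $\gamma'\equiv\beta\pmod k$, and $\gamma'\ge\beta$ by lemma 4.2(b) and the definition of a state. So this vertex is obtained from $y$ by $(\gamma'-\beta)/k$ deletions. Reversing them completes the path.

*Step 4: its length.* Now let $(\beta,\gamma)$ be the last state at which the test failed, or $(0,0)$ if it never did. This state was reached by $\beta/(k-1)$ exchanges and $(\gamma-\beta)/k$ deletions. Apart from at most one deletion, each remaining step introduces at least $k-1$ further terms of $\eta_{\beta+1},\dots,\eta_{b'}$. Hence the length is at most

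$$\frac\beta{k-1}+\frac{\gamma-\beta}k+1+\frac{b'-\beta}{k-1}=1+\frac{b'}{k(k-1)}+\frac{\gamma+b'-\beta}k. \tag{7}$$

If the original vertices had type $v_r$, then $b,b'=O(k)$, and (7) is $O(1)$.

In general, lemma 4.2(a) gives

$$\gamma\le\tfrac{k-1}{k+1}\,\xi_{\gamma+1}+k,\qquad b'-j\le\tfrac{k-1}{k+1}\,(n-\eta_j)+k\quad(1\le j\le b').$$

By the choice of the state, either $\gamma=0$, or $b'-\beta<k$, or $\xi_{\gamma+1}<\eta_j+2k$ for $j=\beta+k-1\le b'$. In each case $\gamma+b'-\beta\le(k-1)\mu+O(k)$. Since $b'=k\,(\mathbf 1\cdot y)-n+O(k)$ for the original $y$, (7) gives (5). ∎

**Proof of theorem 1.4.** We have $\mathbf 1\cdot y-n/k\le2\mu-n/k=\frac{k-1}k\mu$, so the bound (5) is at most $\mu+O(1)$. Proposition 4.1 gives the reverse inequality. ∎

## 5 The diameter

Lemma 3.2 lets us bring two vertices to the same type, but they may still be far apart. We next find types at which this cannot happen. Call $v_i$ a *corner* if $i=0$, if $i=r$, or if $0<i<r$ and $c_i\ge3$.

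**Lemma 5.1** *Two vertices whose common type is a corner are at distance $O(1)$.*

**Proof.** Cycles of type $v_0$ have only long arcs, so distinct ones are disjoint and their vertices are adjacent. Type $v_r$ is covered by proposition 4.3.

Let $0<i<r$, and write $p=p_i$, $b=b_i$ and $L=L(v_i)=p+b$. If $b\le3$ then $i\le3$, and if $p\le3$ then $i=r-1$. In these cases lemma 3.2 reduces the claim to type $v_0$ or $v_r$. So assume $p,b\ge4$. By (4), $b_{i+1}\ge3b-b_{i-1}\ge2b+1$, and therefore

$$n=p\,b_{i+1}-p_{i+1}\,b\ge p(2b+1)-(p-1)b=pb+L\ge3L. \tag{8}$$

Give node $z$ the label $pz\bmod n$. A long arc adds $b$ to the label, and a short arc subtracts $p$. A *band* is a set of $L$ consecutive residues $w,\dots,w+L-1$.

Every band contains all the labels of some cycle of type $v_i$. Indeed, it contains a multiple of $p$, hence the label of some node. From a node with label among $w,\dots,w+p-1$ take the long arc, and from any other node of the band take the short arc. The label stays in the integer interval $[w,w+L-1]$, so we eventually close a cycle. Its numbers of long and short arcs are in the ratio $p:b$, so its type is $v_i$.

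Now let $x$ have type $v_i$. Along $D_x$ the labels lift to integers, since the total change is $pb-bp=0$. Let $M$ be the largest of these integers. It exceeds the smallest by at most $pb$.

If the difference is less than $pb$, the band starting at $M+1$ misses all labels of $D_x$, by (8). If it equals $pb$, all long arcs of $D_x$ are consecutive and $M$ is attained once, so the band starting at $M$ contains the label of just one node of $D_x$. In either case, $x$ is adjacent to a vertex whose cycle lies in a band.

Finally, a band is disjoint from its translates by $L,\dots,n-L$. Since $n\ge3L$, every residue is a sum of three such numbers. Disjoint cycles give adjacent vertices, so any two vertices of type $v_i$ are at distance at most $1+3+1$. ∎

**Proof of theorem 1.5.** The statement on $F$ is lemma 3.4. Together with theorem 1.2(b) and proposition 4.1, it gives the lower bound for $\operatorname{diam}P$.

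The corners cut the spine into *segments*. Both ends of a segment are corners, except for the *integer segment* $v_r,\dots,v_s$, which is present when $s>r$. Let $x,y$ have types in the sectors $i\le j$. By lemmas 3.2 to 3.4, they can be brought to ends of their sectors in at most $h_i+2$ and $h_j+2$ steps.

If these sectors belong to different segments, there is a corner between them. Move both vertices to that type by lemma 3.2, and apply lemma 5.1. This gives

$$d(x,y)\le h_i+j-i+h_j+O(1)\le\Phi+O(1).$$

Suppose instead that they belong to the same segment. Its types form an arithmetic progression of vectors, by (4) or because they are consecutive integers. List them as $u_0,\dots,u_A$ so that $L(u_t)$ does not decrease. Then $u_0$ is a corner, and lemma 3.2 allows us to move towards it.

The value of $h$ on the sector between $u_t$ and $u_{t+1}$ is

$$g(t)=\log_\theta\frac n{L(u_{t+1})},\qquad 0\le t<A .$$

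As $L(u_t)$ is positive and affine in $t$, the function $g$ is convex and non increasing, and

$$g(t)\le g(A-1)+\log_\theta\frac A{t+1}.$$

Also, by the definition of $\Phi$,

$$g(0)+g(A-1)+A-1\le\Phi. \tag{9}$$

Exchanging $x$ and $y$ if necessary, let their sectors have the numbers $t\le t'$. In at most $g(t)+3$ and $g(t')+3$ steps they reach vertices $\bar x$ and $\bar y$ of types $u_t$ and $u_{t'}$.

*Case 1: $t'\le A/4$.* Join $\bar x$ and $\bar y$ through type $u_0$. By lemma 5.1 and (9),

$$d(x,y)\le g(0)+g(A-1)+\log_\theta A+A/2+O(1)\le\Phi+O(1).$$

In the remaining cases $t'>A/4$, so $g(t')\le g(A-1)+2$.

*Case 2: $u_A$ is a corner.* The routes from $\bar x$ to $\bar y$ through type $u_0$ and through type $u_A$ have total length $2A+O(1)$. The shorter one gives

$$d(x,y)\le g(0)+g(A-1)+A+O(1)\le\Phi+O(1).$$

*Case 3: the segment is the integer segment.* Here $A=\frac{k-1}k\mu+O(1)$ and $\mathbf 1\cdot\bar x-n/k<t+1$. Apply (5) with $\bar x$ as the second vertex:

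$$d(x,y)\le g(t)+\frac t{k-1}+A+g(A-1)+O(1).$$

By convexity, it suffices to bound the right side at $t=0$ and at $t=A-1$. At $t=0$ it is at most $\Phi+O(1)$, by (9). At $t=A-1$ it is at most

$$\frac k{k-1}A+2g(A-1)+O(1)=\mu+2g(A-1)+O(1).$$

Now $L(v_s)>k+1$ because $s>r$, and $L(v_s)>n-(k+1)$ because the next integer is not a type. So $L(v_s)>n/2$ and $g(A-1)<1$, which completes the proof. ∎

**Proof of corollary 1.6.** Every type has $L(v)\ge p\ge n/k$, so $0\le h_i\le\log_\theta k$. Also $s=r+\frac{k-1}k\mu+O(1)$. This gives (i).

For (ii), we have $r<k$ and $2\log_\theta k\le k$, while $n\ge3k^3$ implies $\mu/k\ge2k$. Hence $\Phi\le\mu+O(1)$.

For (iii) and (iv) we may assume $k\ge5$, and we substitute the following data in theorem 1.5.

| $n$ | spine | values of $L$ |
|---|---|---|
| $2k-1$ | $n/k,\ 2,\ 3$ | $n,\ 3,\ k+4$ |
| $2k$ | $2,\ 3$ | $2,\ k+3$ |
| $2k+1$ | $(2q+1)/q$ for $q=k,\dots,1$ | $k+q+1$ |
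| $k^2-1$ | $n/k,\ k,\ k+1,\dots,2k-2$ | $n$, then $j(k+1)$ for $j=1,\dots,k-1$ |

∎

**Proof of corollary 1.7.** Write $k/n=[0;e_1,e_2,\dots]$ as a regular continued fraction, and put $S(k)=\sum_je_j$ and $T(k)=\sum_j(-1)^je_j$. The usual conversion between regular and negative continued fractions [12] gives $r=e_2+e_4+\dots+O(1)$. So, by corollary 1.6(i),

$$\operatorname{diam}P(\mathscr C_n^k)=\tfrac12\big(S(k)+T(k)\big)+O(n/k+\log n). \tag{10}$$

(i) For $k\le n/2$ we have $(n-k)/n=[0;1,e_1-1,e_2,\dots]$. Hence $T(k)+T(n-k)=O(1)$, and the mean of $T$ is $O(1)$. The error term in (10) has mean $O(\log n)$. Yao and Knuth [13] proved that $\frac1n\sum_{k=1}^nS(k)\sim\frac6{\pi^2}\log^2n$, and the terms $k=1$ and $k=n$ are negligible.

(ii) Aistleitner, Borda and Hauke [3, theorems 1 and 6, and equation (5)] proved that, for fixed $t\ge1$ and all large $n$,

$$\Big|S(k)-\frac{12}{\pi^2}\log n\log\log n\Big|\le t\log n\qquad\text{and}\qquad|T(k)|\le t\log n$$

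for all but $O(\varphi(n)/t)$ of the $k<n$ relatively prime to $n$. The number of $k$ with $n/k>t\log n$ is also $O(\varphi(n)/t)$, since $n/\varphi(n)=O(\log n)$ [9]. Choose $t$ large in terms of $\varepsilon$, apply (10), and enlarge $C$ to cover the finitely many remaining $n$. ∎

## References

[1] N. Aguilera: Arithmetic relations in the set covering polyhedron of circulant clutters. *Electronic Notes in Discrete Mathematics* **30** (2008) 123–128. See also: On packing and covering polyhedra of consecutive ones circulant clutters. *Discrete Applied Mathematics* **158** (2010) 1343–1356.

[2] N. Aguilera, R. Katz, P. Tolomei: Vertex adjacencies in the set covering polyhedron. *Discrete Applied Mathematics* **218** (2017) 40–56. arXiv:1406.6015.

[3] C. Aistleitner, B. Borda, M. Hauke: On the distribution of partial quotients of reduced fractions with fixed denominator. arXiv:2210.14095.

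[4] G. Argiroffo, S. Bianchi: On the set covering polyhedron of circulant matrices. *Discrete Optimization* **6** (2009) 162–173.

[5] J. Bartholdi, J. Orlin, H. Ratliff: Cyclic scheduling via integer programs with circular ones. *Operations Research* **28** (1980) 1074–1085.

[6] A. Beardon, M. Hockman, I. Short: Geodesic continued fractions. *Michigan Mathematical Journal* **61** (2012) 133–150.

[7] S. Bianchi, G. Nasini, P. Tolomei, L. M. Torres: On dominating set polyhedra of circular interval graphs. arXiv:1712.07057.

[8] S. Bianchi, G. Nasini, P. Tolomei, L. M. Torres: Circuits and circulant minors. arXiv:1902.03115.

[9] G. H. Hardy, E. M. Wright: *An Introduction to the Theory of Numbers*, 5th edition. Oxford University Press (1979).

[10] G. Cornuéjols, B. Novick: Ideal 0, 1 matrices. *Journal of Combinatorial Theory, Series B* **60** (1994) 145–157.

[11] R. Graham, D. Knuth, O. Patashnik: *Concrete Mathematics*, 2nd edition. Addison-Wesley (1994), section 4.5.

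[12] P. Popescu-Pampu: The geometry of continued fractions and the topology of surface singularities. *Advanced Studies in Pure Mathematics* **46** (2007) 119–195.

[13] A. Yao, D. Knuth: Analysis of the subtractive algorithm for greatest common divisors. *Proceedings of the National Academy of Sciences USA* **72** (1975) 4720–4722.
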